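# Fritz John Conditions along Rescaled Sequences for Maximizations of Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fritz John theorem is proved for maximizing a set-valued function under a set-valued cone constraint. The problem is examined along a sequence of nearly feasible points, after linear rescalings that preserve the cones. One multiplier controls both the rescaled residuals and all variations whose outcome is known only to lie in a finite union of balls. The theorem holds in normed spaces if both cones have interior points, and in Banach spaces if the graph and the cones are closed and a finite-defect condition holds. In the second case, the variations obey a Dini condition, which is shown to be sharp. For a solid ordering cone, a solid cone constraint, and a further finite-dimensional cone constraint, the conditions are also sufficient for local weak maximality, provided that regular points are dense among the nearby feasible points. No concavity is required.

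**Key Words.** Optimality conditions, set-valued functions, Fritz John multipliers, variations, abnormal points.

## 1. Introduction

In this paper, we strengthen the Fritz John theorem of Corley (Ref. 1, Theorem 5.1). That theorem assumes that the ordering and constraint cones have interior points. It gives a multiplier that is nonpositive on the Clarke tangent cone to the joint graph of the objective and the constraint.

Later work has followed several lines. Luc (Ref. 2) and Götz and Jahn (Ref. 3) use contingent derivatives and epiderivatives. Zheng and Ng (Refs. 4–5) and Bao and Mordukhovich (Ref. 6) use normal cones to closed graphs and replace interiority by compactness conditions. Gfrerer (Ref. 7) and Mao and Ye (Ref. 8) restrict the normals to a critical direction, while Cuong and Kruger (Ref. 9) work along sequences. For degenerate problems, Avakov (Ref. 10) and Gfrerer (Ref. 11) give different orders to different constraints. The work closest to ours in method is that of Frankowska (Ref. 12), who obtains open mapping theorems and a multiplier rule from variations of set-valued maps, including variations of high order.

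Our main result, Theorem 4.1, has three features.

1. The points tested may approach the solution along any sequence whose rescaled residuals have a limit. The rescalings need not be scalar or of power type.
2. A variation need not have a prescribed outcome, and its possible outcomes need not form a convex set.
3. Some displacements may be available only at the points of the sequence, and others at all nearby points. The same multiplier serves both kinds, even when the cones have no interior and the constraint is not metrically regular.

The theorem holds under the hypotheses of Ref. 1. It also holds for closed graphs and cones in Banach spaces under a finite-defect condition, which is automatic for the dually compact cones of Refs. 4–5.

Section 5 derives from it Corley's rule, a rule with directional approximate normals, a second-order rule with a curvature term, and a rule of Avakov's type. Section 6 gives a nonmaximal point that the theorem detects, although directional limiting normals, high-order variations at the point, and Taylor series do not. It also proves a converse for a solid ordering cone and a solid cone constraint together with a finite-dimensional one, when regular feasible points are dense. In that class, no necessary condition for local weak maximality is stronger.

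As in Ref. 1, all conditions concern the joint graph. We do not address their decomposition into separate coderivatives, or the sequential compactness hypotheses of Ref. 6.

## 2. The Maximization Problem

Let $X,Y,Z$ be real normed spaces. Products carry the maximum norm, and $A^0$ is the interior of $A$. A cone with interior points is called solid. Let $K\ne\{0\}$ be a pointed convex cone in $Y$, and let $D$ be a convex cone in $Z$. Given $E\subset X$, $F:X\to2^Y$, and $G:X\to2^Z$, the problem is to
$$
\text{maximize } F(x),\quad\text{s.t. } x\in E,\quad G(x)\cap D\ne\emptyset. \tag{1}
$$
Its joint graph is
$$
M=\{(x,y,z):x\in E,\ y\in F(x),\ z\in G(x)\}.
$$
A point of $M$ is *feasible* if $z\in D$.

Fix a feasible point $m_0=(x_0,y_0,z_0)$. It is *locally maximal* if some neighborhood $U$ of $m_0$ contains no feasible point with $y-y_0\in K\setminus\{0\}$. It is *locally weak maximal* if $K^0\neq\emptyset$ and the same holds with $K^0$ in place of $K\setminus\{0\}$. Taking $U$ to be the whole space gives the notions of Ref. 1.

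Put $W=Y\times Z$ and $Q=K\times D$. Let $B$ be the closed unit ball of $W$, and let $\pi(x,y,z)=(y,z)$. The cone $Q^+$ consists of the functionals $\lambda=(l,u)\in W^*$ that are nonnegative on $Q$.

The contingent cone $S(M,m_0)$ consists of the limits of $(p_n-m_0)/t_n$, with $p_n\in M$ and $t_n\to0^+$. A vector $v$ belongs to the Clarke tangent cone $T(M,m_0)$ if
$$
\operatorname{dist}(m+tv,M)/t\to0,\quad\text{as } m\to m_0 \text{ in } M \text{ and } t\to0^+.
$$
In this notation, the theorem to be improved reads as follows.

**Result 2.1** (Ref. 1). Let $K$ and $D$ be solid and pointed, and let $x_0$ be a (weak) maximal point at $y_0$ for (1). Then some nonzero $(l,u)\in Q^+$ satisfies
$$
u(z_0)=0,\qquad l(y)+u(z)\le0\quad\text{for all }(x,y,z)\in T(M,m_0). \tag{2}
$$

We also use the following standard consequences of the Alaoglu and Hahn–Banach theorems.

**Result 2.2.** The set $\Sigma=\{\lambda\in Q^+:\|\lambda\|\le1\}$ is weak* compact, and
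$$
\operatorname{dist}(w,Q)=\max_{\lambda\in\Sigma}[-\lambda(w)],\quad\text{for all } w\in W.
$$

## 3. Probes, Variations, Finite Defect

A *rescaling* is a map $\Lambda(y,z)=(\Lambda'y,\Lambda''z)$, where $\Lambda'$ and $\Lambda''$ are linear homeomorphisms of $Y$ and $Z$ with $\Lambda'K=K$ and $\Lambda''D=D$.

**Definition 3.1.** Let $p_n\to m_0$ in $M$. Let $\Lambda_n$ be rescalings, and let $\|\cdot\|_n\ge\|\cdot\|$ be norms on $X\times W$. Put
$$
f_n(x,y,z)=\Lambda_n(y-y_0,z),\qquad
L=\{w\in W:\operatorname{dist}(f_n(p_n)-w,Q)\to0\}.
$$
These sequences form a *probe* if $L\ne\emptyset$. The probe is *scalar* if
$$
\Lambda_nw=w/t_n,\qquad \|\cdot\|_n=\|\cdot\|/r_n,\qquad t_n>0,\quad 0<r_n\le1,\quad t_n/r_n\to0.
$$

Thus $L$ is the set of limits of residuals $f_n(p_n)-q_n$ with $q_n\in Q$. If $p_n=m_0$ for all $n$, then $0\in L$.

**Definition 3.2.** Consider data consisting of $e\in Q$, $\delta>0$, an integer $n_0$, and nondecreasing functions $\omega_n:(0,1]\to[0,\infty)$ with
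$$
\omega_n(1)+\int_0^1\frac{\omega_n(s)}s\,ds\to0. \tag{3}
$$
A set $A\subset W$ is *attainable* if there are such data with the following property. Whenever $n\ge n_0$, $m\in M$, $\|m-p_n\|_n\le\delta$, and $0<s\le1$, some $m'\in M$ satisfies
$$
\|m'-m\|_n\le\omega_n(s),\qquad
f_n(m')-f_n(m)\in sA+Q-\omega_n(s)e. \tag{4}
$$
We call the passage from $m$ to $m'$ a *move at scale $s$*. A *variation* is a finite nonempty set $\mathcal A\subset W\times[0,\infty)$ for which
$$
\bigcup_{(a,\varepsilon)\in\mathcal A}(a+\varepsilon B)
$$
is attainable.

The ball reached by a move may depend arbitrarily on $m$, $s$, and $n$. The last term of (4) permits a loss in the order that need not be $O(s)$.

**Definition 3.3.** A *multiplier* for a probe is a nonzero $\lambda\in Q^+$ such that
$$
\lambda(w)\le0,\quad\text{for all }w\in L, \tag{5}
$$
$$
\min_{(a,\varepsilon)\in\mathcal A}[\lambda(a)-\varepsilon]\le0,\quad\text{for every variation }\mathcal A. \tag{6}
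$$

When $Q$ has no interior, we use a compactness condition. It is modeled on the compactly epi-Lipschitz conditions of Borwein and Strojwas (Ref. 13) and Jourani and Thibault (Ref. 14).

**Definition 3.4.** A probe has *finite defect* if, for some nonempty compact $C\subset W$, the sets
$$
C-b+\tfrac12B,\qquad b\in B,
$$
are attainable with the same data. The cone $Q$ has *finite defect* if $B\subset Q+C+\frac12B$ for some compact $C$. The same term is used for cones in other normed spaces.

**Lemma 3.1.** If $Q$ has finite defect, so does every probe. Solid convex cones, cones in finite-dimensional spaces, and dually compact convex cones in Banach spaces have finite defect. So do finite products of such cones.

**Proof.** For the first assertion, take $m'=m$ and $\omega_n=0$ in (4). If $e+B\subset Q$, take $C=\{-e\}$. In finite dimensions, take $C=B$.

Dual compactness provides a compact $C_0$ with $\|\lambda\|\le\max_{C_0}|\lambda|$ for all $\lambda\in Q^+$. Let $C$ be the closed convex hull of $C_0\cup-C_0$, which is compact. If some $b\in B$ were outside the closure of $Q+C$, separation would give $\lambda\in Q^+$ with
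$$
\lambda(b)<-\max_{C_0}|\lambda|\le-\|\lambda\|,
$$
which is impossible. For a product of cones, take the product of the compact sets. □

Finite defect can also come from the constraint, with $D$ arbitrary. Suppose that $K$ is solid. Suppose also that the $z$-coordinate of every $m\in M$ near $m_0$ can be changed by any $v$ in a fixed neighborhood of $0$, through a displacement in $M$ of length at most $\kappa\|v\|$. Then every scalar probe has finite defect. For $b=(b_1,b_2)$, use $v=-t_nsb_2$ and $C=\{(-k,0)\}$, where the ball of radius $\kappa+1$ about $k$ lies in $K$.

## 4. Necessary Conditions for Problem (1)

**Theorem 4.1.** Let $m_0$ be locally (weak) maximal, and let a probe be given. Assume one of the following:

(A) $K$ and $D$ are solid;

(B) $X,Y,Z$ are Banach spaces, $M,K,D$ are closed, and the probe has finite defect.

Then the probe has a multiplier. Under (A), this remains true if the integral is deleted from (3).

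Since the outcome of a move cannot be chosen, a separation argument is not enough. We use instead a form of Blackwell's approachability theorem (Ref. 15). Its proof follows the reduction to online optimization in Ref. 16, with the projected gradient estimate of Zinkevich (Ref. 17).

**Lemma 4.1.** Let $\mathcal A_1,\dots,\mathcal A_I$, $I\ge0$, be finite nonempty subsets of $W\times[0,\infty)$. Let $0<\beta\le\alpha$, $R>0$, and $J\ge1$. There are positive integers $N,H$ with the following property.

Suppose that $v_1,\dots,v_J\in RB$ and that each $\lambda\in\Sigma$ satisfies at least one of these conditions:

(i) for some $i$, $\lambda(a)-\varepsilon\ge\beta$ for all $(a,\varepsilon)\in\mathcal A_i$;

(ii) for some $j$, $\lambda(v_j)\ge-\alpha$.

At each turn of a game, a player names an index $i$. An opponent returns a vector in $a+\varepsilon B$ for some $(a,\varepsilon)\in\mathcal A_i$. Then the player can stop after $\tau\le H$ turns, having received vectors $g_1,\dots,g_\tau$ such that
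$$
\operatorname{dist}\Big(\bar v+\frac1N\sum_{h=1}^{\tau}g_h,\ Q\Big)\le2\alpha
\quad\text{for some }\bar v\in\operatorname{conv}\{v_1,\dots,v_J\}. \tag{7}
$$

**Proof.** List the members of the $\mathcal A_i$ and the pairs $(v_j,0)$ as $(a_r,\varepsilon_r)$, $r=1,\dots,d$, allowing repetitions. The set
$$
P=\{(\lambda(a_r)-\varepsilon_r)_{r=1}^d:\lambda\in\Sigma\}\subset\mathbb R^d
$$
is compact and convex. Its Euclidean diameter has a bound $\Delta$ independent of the choice of the $v_j$ in $RB$. Choose positive integers
$$
N\ge\Delta^2/(\alpha\beta),\qquad H\ge4\alpha N/\beta.
$$

Start from any $\xi^1\in P$. At step $h$, choose $\lambda_h\in\Sigma$ representing $\xi^h$.

If $\lambda_h$ satisfies (i), take a turn and name the corresponding $i$. Let $r(h)$ index a member of $\mathcal A_i$ whose ball contains the reply. Otherwise, choose $j$ as in (ii), and let $r(h)$ index $(v_j,0)$. Call a step of this second kind a *pass*.

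In either case, let $\xi^{h+1}$ be the Euclidean projection onto $P$ of $\xi^h-\beta\mathbf 1_{r(h)}$, where $\mathbf 1_r$ is the $r$th unit vector. Stop after the $N$th pass.

For every $\xi\in P$,
$$
|\xi^{h+1}-\xi|^2\le|\xi^h-\xi|^2-2\beta\big(\xi^h_{r(h)}-\xi_{r(h)}\big)+\beta^2.
$$
The quantity $\xi^h_{r(h)}-\beta/2$ is at least $\beta/2$ at a turn and at least $-3\alpha/2$ at a pass. Summing over any initial run of steps with $\tau$ turns and at most $N$ passes therefore gives
$$
\sum_h\xi_{r(h)}\ \ge\ \sum_h\Big(\xi^h_{r(h)}-\frac\beta2\Big)-\frac{\Delta^2}{2\beta}\ \ge\ \frac{\tau\beta}2-2\alpha N. \tag{8}
$$
When $\xi$ represents $\lambda=0$, the left side is nonpositive. Hence $\tau\le H$, and the procedure stops.

Let $\bar v$ be the average of the $N$ vectors chosen at the passes. If $\xi$ represents $\lambda\in\Sigma$, then (8) gives
$$
\lambda(N\bar v+g_1+\dots+g_\tau)\ge\sum_h\xi_{r(h)}\ge-2\alpha N.
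$$
Result 2.2 now yields (7). □

The proof of the theorem repeats this game at geometrically decreasing scales. Iterations with summable displacements are familiar from the open mapping theorems of Khanh (Ref. 18) and Ioffe (Ref. 19). Here the residual must also stay close to a multiple of its initial value, modulo $Q$, because the available moves may be unable to correct other residuals.

**Proof of Theorem 4.1.** Suppose that there is no multiplier. Then $Q^+\setminus\{0\}$ is covered by the weak* open sets
$$
\{\lambda:\lambda(w)>0\},\qquad
\Big\{\lambda:\min_{\mathcal A}[\lambda(a)-\varepsilon]>0\Big\},
$$
where $w\in L$ and $\mathcal A$ is a variation. Thus, for each weak* compact subset of $\Sigma\setminus\{0\}$, there are finitely many $w_j\in L$ and variations $\mathcal A_i$ such that the continuous function
$$
\max\Big\{\max_j\lambda(w_j),\ \max_i\min_{\mathcal A_i}[\lambda(a)-\varepsilon]\Big\} \tag{9}
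$$
has a positive lower bound on that subset.

*Step 1: Choice of the game.* The probe has finite defect in both cases, by Lemma 3.1. Let $C$ be as in Definition 3.4, and fix $w_1\in L$. Since $C$ is compact, the set
$$
\Sigma_1=\Big\{\lambda\in\Sigma:\max_{c\in C}|\lambda(c)|\ge1/32\Big\}
$$
is weak* compact. Choose a finite list, including $w_1$, for which (9) is at least some $\gamma>0$ on $\Sigma_1$. Choose $\theta\in(0,1]$ with $4\theta\max_C\|c\|\le\gamma$, and put $\alpha=\theta/4$.

Next, enlarge the list so that (9) is at least some $\beta>0$ on
$$
\Sigma_2=\{\lambda\in\Sigma:\lambda(w_1)\le-\theta/8\}.
$$
We may assume that $\beta\le\min\{\gamma,\alpha\}$.

For every $c\in C$, the vectors $v_j=w_j+4\theta c$ satisfy the hypothesis of Lemma 4.1. Indeed, suppose that (i) fails for $\lambda\in\Sigma$.

- If $\lambda\in\Sigma_1$, then $\lambda(w_j)\ge\gamma$ for some $j$, so $\lambda(v_j)\ge0$.
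- If $\lambda\in\Sigma_2\setminus\Sigma_1$, then $\lambda(w_j)>0$ for some $j$, so $\lambda(v_j)\ge-\theta/8$.
- If $\lambda\notin\Sigma_1\cup\Sigma_2$, then $\lambda(v_1)\ge-\theta/4$.

Let $N,H$ be given by the lemma. They do not depend on $c$.

*Step 2: Common data.* Under (A), choose $e_*\in Q^0$. Under (B), let $e_*=(k,0)$ with $k\in K\setminus\{0\}$, taking $k\in K^0$ in the weak case. Rescalings preserve $K\setminus\{0\}$, $K^0$, and $D$. Since $K$ is pointed, local (weak) maximality gives
$$
f_n(m)\notin te_*+Q,\quad\text{for all }m\in M\cap U,\ t>0,\text{ and } n. \tag{10}
$$

The chosen variations and Definition 3.4 involve finitely many sets of data. Denote their vectors by $e_i$ and their functions by $\omega_n^i$. Put
$$
e=\Big(e_*+\sum_ie_i\Big)\Big/\kappa,\qquad \omega_n=\kappa\sum_i\omega_n^i,
$$
where $\kappa\ge1$ is so large that $\|e\|\le1$. Then $\omega_n(s)e-\omega_n^i(s)e_i\in Q$. Hence all the moves satisfy (4) with these $e$ and $\omega_n$, and with common $\delta$ and $n_0$.

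Put
$$
\sigma_i=(3/4)^i,\qquad \rho_i=(H+1)\sum_{0\le j<i}\omega_n(\sigma_j).
$$
By monotonicity,
$$
\rho_\infty\le(H+1)\Big[\omega_n(1)+\frac1{\log(4/3)}\int_0^1\frac{\omega_n(s)}s\,ds\Big],
$$
which tends to zero as $n\to\infty$. Fix $n\ge n_0$ so large that $\rho_\infty\le\min\{\delta,\theta/2\}$, that the closed ball of radius $\rho_\infty$ about $p_n$ lies in $U$, and that $v=f_n(p_n)$ satisfies
$$
\operatorname{dist}(v-w_j,Q)\le\alpha,\quad\text{for all }j. \tag{11}
$$

*Step 3: Iteration.* We construct $m^i\in M$, starting from $m^0=p_n$, such that $\|m^{i+1}-m^i\|_n\le\rho_{i+1}-\rho_i$ and
$$
f_n(m^i)\in\sigma_iv+(\theta-\rho_i)e+\theta\sigma_iB+Q. \tag{12}
$$
For $i=0$, (12) holds because $-e\in B$.

Suppose that (12) holds for $i$. Write $\sigma=\sigma_i$, and let $b\in B$ be the vector that occurs in (12). Make a move at scale $\theta\sigma$ with the set $C-b+\frac12B$. For some $c\in C$, the new value of $f_n$ lies in
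$$
\sigma v+\theta\sigma c+\tfrac12\theta\sigma B+\big(\theta-\rho_i-\omega_n(\sigma)\big)e+Q.
$$

Now play the game with $v_j=w_j+4\theta c$. Whenever a variation is named, make the corresponding move at scale $s=\sigma/(4N)$. By (4), the increment of $f_n$ lies in $sg+Q-\omega_n(s)e$ for some $g$ in one of the balls of that variation. Take $g$ as the opponent's reply.

The round has at most $H+1$ moves, each of $\|\cdot\|_n$-length at most $\omega_n(\sigma)$. Every point reached is therefore within $\rho_{i+1}\le\delta$ of $p_n$, and every requested move is available. The last point $m^{i+1}$ satisfies
$$
f_n(m^{i+1})\in\tfrac34\sigma v+\tfrac14\sigma\Big[v+4\theta c+\frac1N\sum_hg_h\Big]+\tfrac12\theta\sigma B+(\theta-\rho_{i+1})e+Q.
$$
Inequality (11) extends to convex combinations of the $w_j$. Together with (7), it shows that the bracket is at distance at most $3\alpha<\theta$ from $Q$. The bracket thus lies in $Q+\theta B$, which proves (12) for $i+1$.

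*Step 4: Contradiction.* Under (B), the sequence $m^i$ is Cauchy and converges to some $m\in M\cap U$. Since $Q$ is closed, (12) gives
$$
f_n(m)\in(\theta-\rho_\infty)e+Q\subset\frac{\theta}{2\kappa}e_*+Q,
$$
contrary to (10).

Under (A), relations (11) and (12) give
$$
f_n(m^i)\in\frac{\theta}{2\kappa}e_*+\sigma_i(\|w_1\|+2)B+Q.
$$
Since $e_*\in Q^0$, this set lies in $(\theta/4\kappa)e_*+Q$ for some index $i=i_0$ independent of $n$. This again contradicts (10). Only $i_0$ rounds have been used, so $\rho_\infty$ may be replaced in Step 2 by
$$
\rho_{i_0}\le(H+1)i_0\,\omega_n(1).
$$
The integral in (3) is therefore unnecessary under (A). □

## 5. Differential Forms of the Conditions

Let $\omega$ be nonnegative and nondecreasing on $(0,1]$. Call $w\in W$ an *$\omega$-direction* if, for every $\varepsilon>0$, there are $c,\delta>0$ with the following property. For $m\in M$ with $\|m-m_0\|\le\delta$ and for $0<t\le\delta$, some $m'\in M$ satisfies
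$$
\|m'-m\|\le c\,\omega(t),\qquad \|\pi m'-\pi m-tw\|\le\varepsilon t. \tag{13}
$$
For $\omega(t)=t^{1/j}$, this is essentially Frankowska's notion of a variation of order $j$.

**Theorem 5.1.** A multiplier $\lambda=(l,u)$ for a scalar probe has the following properties.

(a) It satisfies (2).

(b) It is nonpositive on every $\omega$-direction, provided that
$$
\omega(t_n)+\int_0^{t_n}\frac{\omega(t)}t\,dt=o(r_n).
$$
If $r_n=1$, this requires only the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$.

(c) Let $V$ be a finite-dimensional subspace of $X\times W$, with a Euclidean norm $|\cdot|\ge\|\cdot\|$. Let $\zeta\in V$ represent $(0,\lambda)|_V$, and let $c>0$. For infinitely many $n$, there is a point $\tilde m$ with $\|\tilde m-p_n\|\le cr_n$ such that
$$
v\mapsto\operatorname{dist}(\tilde m+v,M),\qquad v\in V,
$$
has a Fréchet subgradient $\xi$ at $0$ with $|\xi-\zeta|<c$.

**Proof.** For (b), put $t=t_ns$ in (13). Then $\{(w,\varepsilon)\}$ is a variation, with $e=0$ and $\omega_n(s)=c\,\omega(t_ns)/r_n$ for large $n$. Thus $\lambda(w)\le\varepsilon$ for every $\varepsilon>0$.

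The vectors of $\pi T(M,m_0)$ are $\omega$-directions for $\omega(t)=t$. This gives the inequality in (2). Next, let $f_n(p_n)-q_n\to w\in L$, with $q_n\in Q$. Then $t_nq_n\to(0,z_0)$. Replacing $q_n$ by $(1-\mu t_n)q_n$ shows that $w+\mu(0,z_0)\in L$ for every real $\mu$. Hence (5) gives $u(z_0)=0$.

Suppose that (c) fails for some $V$ and $c$. Let $n$ be large, let $m\in M$ with $\|m-p_n\|\le cr_n/2$, and let $t=t_ns$ with $0<s\le1$. Choose $v\in V$ minimizing
$$
\operatorname{dist}(m+v,M)-\langle\zeta,v\rangle+c|v|^2/(2t).
$$
The minimum is nonpositive, so $|v|\le2t|\zeta|/c\le cr_n/2$. The vector $\zeta-cv/t$ is a subgradient of the stated kind for $\tilde m=m+v$. Therefore $|v|\ge t$, and
$$
\langle\zeta,v\rangle\ge\operatorname{dist}(m+v,M)+ct/2.
$$
Choose $m'\in M$ with $\|m'-m-v\|\le\operatorname{dist}(m+v,M)+ct/4$. Put $a=\pi v/t$ and $\varepsilon=\|m'-m-v\|/t$. Then
$$
f_n(m')-f_n(m)\in s(a+\varepsilon B),\qquad \lambda(a)\ge\varepsilon+c/4,
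$$
and $\|m'-m\|$ is at most a fixed multiple of $t$.

The pairs $(a,\varepsilon)$ so obtained form a bounded subset of the finite-dimensional space $\pi V\times\mathbb R$. Choose a finite $(c/16)$-net $(a_r,\varepsilon_r)$ among them. The pairs $(a_r,\varepsilon_r+c/8)$ form a variation that violates (6). □

With $p_n=m_0$ and $r_n=1$, Theorems 4.1 and 5.1(a) give Result 2.1. Part (c) then says that $(0,\lambda)$ belongs to Ioffe's approximate subdifferential of the distance to $M$ at $m_0$ (Ref. 20). For closed $M$ in finite dimensions, $(0,\lambda)$ is thus a limiting normal. Choosing $r_n\to0$ confines the subgradients to neighborhoods of the $p_n$, as in the directional rules of Refs. 7–8.

Condition (5) gives further information about the same multiplier. If $(p_n-m_0)/t_n\to d\in S(M,m_0)$, then $\pi d\in L$, so $\lambda(\pi d)\le0$. For a second-order condition, let $\tau_n\to0^+$ and
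$$
p_n=m_0+\tau_nd+\tau_n^2h+o(\tau_n^2)\in M,\qquad t_n=\tau_n^2.
$$
Let $Q^{(2)}$ consist of those $w$ for which
$$
\operatorname{dist}\big((0,z_0)+\tau_n\pi d+\tau_n^2w,\ Q\big)=o(\tau_n^2).
$$
Then $L=\pi h-Q^{(2)}$. When this set is nonempty, (5) becomes
$$
\lambda(\pi h)\le\inf\{\lambda(w):w\in Q^{(2)}\}.
$$
The right side is the curvature term of Kawasaki (Ref. 21).

Nonscalar rescalings yield conditions that remain informative at abnormal points. We record one single-valued case.

**Theorem 5.2.** Let $X,Y,Z$ be Banach spaces, let $E,K,D$ be closed, and let $Q$ have finite defect. Let $F(x)\times G(x)=\{\varphi(x)\}$, where $\varphi$ is continuous, and let $m_0$ be locally (weak) maximal. Let $h\in S(E,x_0)$, and let $\Gamma_\tau$, $0<\tau\le1$, be rescalings with uniformly bounded inverses. Suppose that
$$
\varphi_\tau(\xi)=\Gamma_\tau[\varphi(x_0+\tau\xi)-(y_0,0)]
$$
is differentiable in $\xi$ for $(\tau,\xi)$ near $(0^+,h)$. Suppose also that $\varphi_\tau(\xi)\to q\in Q$ and $\varphi_\tau'(\xi)\to\Phi$ in norm as $(\tau,\xi)\to(0^+,h)$. Then some nonzero $\lambda\in Q^+$ satisfies
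$$
\lambda(q)=0,\qquad \lambda(\Phi x)\le0\quad\text{for all }x\in T(E,x_0).
$$

**Proof.** Choose $x_n=x_0+\tau_n\xi_n\in E$ with $\tau_n\to0$ in $(0,1]$ and $\xi_n\to h$. Choose $\eta_n\to0^+$ with $\varphi_{\tau_n}(\xi_n)-q=o(\eta_n)$. Put
$$
p_n=(x_n,\varphi(x_n)),\qquad \Lambda_n=\Gamma_{\tau_n}/\eta_n,\qquad
\|(x,w)\|_n=\max\{\|x\|/\tau_n,\|w\|\}.
$$
Then $f_n(p_n)=q/\eta_n+o(1)$, so $\mathbb Rq\subset L$. Theorem 4.1 gives a multiplier $\lambda$, and $\lambda(q)=0$.

Let $x\in T(E,x_0)$ and $\varepsilon\in(0,1)$. For small $\delta$ and large $n$, every $x'\in E$ with $\|x'-x_n\|\le\delta\tau_n$ can be moved, for each $s\in(0,1]$, to a point
$$
x'+\tau_n\eta_ns\tilde x\in E,\qquad \|\tilde x-x\|\le\varepsilon.
$$
By the mean value inequality, the increment of $f_n$ lies in $s(\Phi x+\kappa\varepsilon B)$, with $\kappa$ independent of $\varepsilon$. The move has $\|\cdot\|_n$-length $O(\eta_ns)$. Thus (6) gives $\lambda(\Phi x)\le\kappa\varepsilon$. □

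For example, let $E=X$, $Y=\mathbb R$, and $D=\{0\}$, with $Z$ finite-dimensional. Let $\varphi=(f,g_1,g_2)$ be of class $C^2$, with $g_2'(x_0)=0$. Take $h$ with $f'(x_0)h=0$, $g_1'(x_0)h=0$, and $g_2''(x_0)(h,h)=0$. The weights $(\tau^{-1},\tau^{-1},\tau^{-2})$ give Avakov's condition
$$
lf'(x_0)+u_1g_1'(x_0)+u_2g_2''(x_0)(h,\cdot)=0.
$$

## 6. Sufficiency and Sharpness

We first show what is gained by imposing (5) and (6) on the same multiplier.

**Example 6.1.** Let $E=X=\mathbb R^2$, $Y=Z=\mathbb R$, $K=\mathbb R_+$, and $D=\{0\}$. Put $\psi(t)=\exp(-1/t^2)$, $\psi(0)=0$, and
$$
F(x)=\{x_1\},\qquad G(x)=\{x_2^2-\psi(x_1)\}.
$$
On $M$, we have $z\ge-\psi(y)$. Hence $\lambda=(0,-1)$ satisfies (2) at the origin and is nonpositive on all $\omega$-directions, for every $\omega$. The vector $(0,\lambda)$ is normal to the smooth manifold $M$, so it is a limiting normal in every tangent direction.

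No necessary condition depending only on the Taylor series at the origin can exclude this point. Indeed, replacing $-\psi$ by $\psi$ leaves the series unchanged and makes the origin the only feasible point.

Now take the scalar probe with $p_n$ lying over $(1/n,0)$, $t_n=\psi(1/n)$, and $r_n=1$. Then $L=\mathbb R\times\{-1\}$, so (5) forces $l=0$ and $u\ge0$. Increasing $x_2^2$ by $t$ shows that $(0,1)$ is an $\omega$-direction for $\omega(t)=\sqrt t$. This forces $u\le0$. There is no multiplier, and Theorem 4.1 excludes the origin.

We next give a converse. Suppose that $Z=Z_1\times Z_2$ and $D=D_1\times D_2$, where $D_1$ is solid and $Z_2$ is finite-dimensional. Either factor of $Z$ may be $\{0\}$.

Call a feasible point $p=(x,y,z^1,z^2)$ *regular* if $z^1\in D_1^0$ and there are $r>0$ and a nondecreasing $\omega:(0,r]\to[0,\infty)$ with the following properties. First,
$$
\int_0^r\omega(t)\,dt/t<\infty.
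$$
Second, whenever $m\in M$, $\|m-p\|\le r$, $0<t\le r$, and $v\in Z_2$ with $\|v\|\le t$, the $Z_2$-coordinate of $m$ can be changed by $v$ through a displacement in $M$ of length at most $\omega(t)$.

Hölder metric regularity of the $Z_2$-coordinate on $M$ suffices for these properties. If $Z_2=\{0\}$, regularity means just $z\in D^0$.

**Theorem 6.1.** Let $K$ be solid, and let $Z$ and $D$ split as above. If $Z_2\ne\{0\}$, assume that $X,Y,Z$ are Banach spaces and that $M,K,D$ are closed. Suppose that every feasible point near $m_0$ is a limit of regular points. Then $m_0$ is locally weak maximal if and only if every probe has a multiplier.

**Proof.** Necessity follows from Lemma 3.1 and Theorem 4.1.

Suppose that $m_0$ is not locally weak maximal. Since $K^0$ is open, there are regular points
$$
p_n=(x_n,y_n,z_n^1,z_n^2)\to m_0,\qquad y_n-y_0\in K^0.
$$
Let $r_n\le1$ and $\omega^{(n)}$ be their regularity data. Put $W_1=Y\times Z_1$ and $Q_1=K\times D_1$. Choose $\alpha_n>0$ so that the closed ball of radius $n\alpha_n$ about $(y_n-y_0,z_n^1)$ lies in $Q_1$. Then choose $\beta_n\in(0,r_n]$ so small that
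$$
\omega_n(s)=\omega^{(n)}(\beta_ns)/\min\{r_n,\alpha_n\}
$$
satisfies (3). This is possible because each $\omega^{(n)}$ is nondecreasing and satisfies the Dini condition. Define
$$
\Lambda_n(y,z^1,z^2)=(y/\alpha_n,\ z^1/\alpha_n,\ z^2/\beta_n),\qquad
\|\cdot\|_n=\|\cdot\|/r_n.
$$
For $w\in W_1$, we have $f_n(p_n)-(w,0)\in Q$ once $n\ge\|w\|$. Thus $W_1\times\{0\}\subset L$. We have a probe, and any multiplier for it vanishes on $W_1\times\{0\}$.

Choose $e_1$ so that the closed unit ball about $e_1$ lies in $Q_1$. For $v\in Z_2$ with $\|v\|\le1$, use regularity to change the $Z_2$-coordinate by $\beta_nsv$. This move has $\|\cdot\|_n$-length at most $\omega_n(s)$. The $W_1$-component of the increment of $f_n$ also has norm at most $\omega_n(s)$. The whole increment therefore lies in
$$
s(0,v)+Q-\omega_n(s)(e_1,0).
$$
Hence $\{((0,v),0)\}$ is a variation. Applying (6) to $v$ and $-v$ shows that any multiplier also vanishes on $\{0\}\times Z_2$. This probe has no multiplier. □

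The point $m_0$ itself need not be regular in Theorem 6.1, and the concavity used for sufficiency in Ref. 1 is absent.

Finally, we show that the Dini condition in case (B) cannot be relaxed to admit any concave modulus that violates it.

**Theorem 6.2.** Let $Y,Z$ be Banach spaces, and let $Q$ lie in a closed hyperplane. Let $\omega$ be continuous, concave, and nondecreasing on $[0,1]$, with
$$
\omega(0)=0,\qquad \int_0^1\omega(t)\,dt/t=\infty.
$$
Then there are a Banach space $X$, a closed set $E$, and continuous linear single-valued $F,G$ such that $m_0=0$ is maximal and every $w\in W$ is an $\omega$-direction.

**Proof.** Let $\ell\in W^*$ have norm one and vanish on $Q$. The function
$$
h(t)=\log\Big(1+\int_t^1\frac{\omega(\sigma)}\sigma\,d\sigma\Big),\qquad 0<t\le1,
$$
is continuous and nonincreasing, and it tends to infinity at zero.

Let $X=\mathbb R\times W$. Let $E$ consist of the pairs $(\xi,v)$ with $\xi\ge0$ and $\|v\|\le1/2$ for which either $v=0$, or
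$$
\ell(v)\ne0\quad\text{and}\quad h(|\ell(v)|)\le\xi+h(\|v\|^2). \tag{14}
$$
The stated properties of $h$ show that $E$ is closed. Let $F$ and $G$ be the two components of $v$, so that $M$ is isometric to $E$. A point of $E$ with $v\in Q$ has $v=0$. Hence the origin is maximal.

Fix $w\in W$ and $\varepsilon>0$. Put $\eta=\min\{\varepsilon/2,1\}$ and $R=\|w\|+2$. Choose $\delta'\in(0,1/2]$ with $\exp h(\delta')\ge4R/\eta$. We claim that, for $0<t\le1$,
$$
h(b)\le h(a)+\omega(t),\quad\text{if } 0<a,b\le\delta',\quad b\ge\eta t/4,\quad a\le b+Rt. \tag{15}
$$
This is clear if $a\le b$. Otherwise, since $\omega(\sigma)/\sigma$ is nonincreasing,
$$
h(b)-h(a)=\int_b^a\frac{\omega(\sigma)}{\sigma\exp h(\sigma)}\,d\sigma
\le\frac{Rt}{\exp h(\delta')}\cdot\frac{\omega(\eta t/4)}{\eta t/4}\le\omega(t).
$$

Choose $\bar w$ with $\ell(\bar w)=1$ and $\|\bar w\|\le2$. For $(\xi,v)\in E$ near the origin and small $t>0$, put
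$$
v'=v+tw\pm\eta t\bar w,\qquad \xi'=\xi+2\omega(t),
$$
with the sign chosen so that $|\ell(v')|\ge\eta t$. Then $\|v'-v\|\le Rt$. We may assume that $\|v\|,\|v'\|\le\delta'$ and that $2Rt\le\sqrt{\eta t}$.

If $|\ell(v')|\ge\|v'\|^2$, then $(\xi',v')$ satisfies (14). Otherwise, $\|v'\|>\sqrt{\eta t}$, and so $\|v\|^2\ge\eta t/4$. In particular, $(\xi,v)$ satisfies (14). Also,
$$
|\ell(v)|\le|\ell(v')|+Rt,\qquad \|v'\|^2\le\|v\|^2+Rt.
$$
Two applications of (15) give
$$
h(|\ell(v')|)\le h(|\ell(v)|)+\omega(t)\le\xi+h(\|v\|^2)+\omega(t)\le\xi'+h(\|v'\|^2).
$$
Thus $(\xi',v')\in E$ in both cases. We have $\|v'-v-tw\|\le\varepsilon t$, and concavity gives $t\le\omega(t)/\omega(1)$. Hence (13) holds. □

For $Y=Z=\mathbb R$, $K=\mathbb R_+$, and $D=\{0\}$, this problem satisfies (B), yet no nonzero functional is nonpositive on all its $\omega$-directions. Among concave moduli, the Dini condition is therefore exactly what is needed in case (B). Under (A), any modulus tending to zero is allowed.
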